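\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{con}{Condition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\ti}{2\to\infty}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bin}{\mathrm{bin}}

\begin{document}
\begin{center}
{\large\bf Minimax grade of membership analysis for multi-layer\\
ordinal categorical data with informative no-responses}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Suppose that $N$ subjects are offered $J$ ordinal items at $L$ time points
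(layers) and answer only a fraction of order $\rho$ of them. Grade of membership
(GoM) analysis seeks each subject's weights on $K$ latent classes. If answers are
missing completely at random, Gram matrices recover these weights even when
$N\rho\le1$, once $\rho^2NJL$ is large. In practice, the decision to answer depends
on the subject and on the item. We allow every subject, item and layer its own
unknown answer probability, arbitrary within a constant factor of $\rho$. We prove
that the minimax per-subject error is then
$\sqrt{\log N/\{\rho JL\min(1,N\rho)^{\kappa}\}}$, where $\kappa=K$ for polytomous
responses and $\kappa=2K$ for binary responses. The upper and lower bounds agree up
to constants unless $N\rho$ is polynomially small, and up to $\sqrt{\log N}$ in all
cases. Thus informative no-responses cost only a constant factor when $N\rho\ge1$.
Below that point, the threshold quantity $\rho^2NJL$ becomes $\rho^{K+1}N^KJL$ or
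$\rho^{2K+1}N^{2K}JL$. The rate is attained in polynomial time by a determinantal
method, GoM-Det, which estimates neither the item parameters nor the answer
probabilities. We also determine the rate when no-responses are recorded as zeros.
\end{quotation}

\section{Introduction}
Questionnaires, rating platforms and repeated assessments record answers on an
ordered scale $\{0,1,\ldots,M\}$. The grade of membership (GoM) model (Woodbury et
al., 1978) summarizes such data by giving each subject a vector of weights on $K$
latent classes. It can be fitted by Bayesian methods (Erosheva et al., 2007) or by
spectral methods (Chen and Gu, 2024).

Qing (2024) extended the model to $L$ layers that share the memberships of $N$
subjects but have their own parameters for the $J$ items. The estimator in that
paper uses a debiased sum of Gram matrices, a device from multi-layer networks (Lei
and Lin, 2023). The question behind that work is how many layers make up for sparse
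data. Its answer is the condition $\rho^2NJL\gg\log(N+J+L)$, where $\rho$ is the
order of the probability of a nonzero entry. This condition permits $N\rho\to0$. In
that regime no item parameter can be estimated, and everything must come from
pooling many items and layers.

However, the zeros in that model are low answers, and subjects with a missing answer
are deleted. With many layers, deletion leaves nobody. If answers are missing
completely at random, one can keep all subjects and use Gram matrices again. Cai et
al.\ (2021) give row-wise guarantees, Cao et al.\ (2023) show that two observed
entries per item suffice, and Zhang et al.\ (2026) treat further ultra-sparse
designs. These results rest on uniform sampling. That assumption fails when subjects
tend to answer the items that interest them.

The literature on informative missingness does not cover the sparse regime. One line
of work places structure on the answer probabilities (Ma and Chen, 2019;
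Bhattacharya and Chatterjee, 2022; Jedra et al., 2023; Chen et al., 2026). Another
allows arbitrary probabilities above a floor (Cheng and Ge, 2018; Kelner et al.,
2024). Both complete the whole matrix, so they need many respondents per item, as
does the row-wise theory of Huang and Gu (2026) for uniform sampling. Closest to our
setting, Lei and Ross (2023) allow arbitrary selection in short panels. In our
notation, their asymptotic theory holds $N$ fixed and requires each set of
respondents to recur a growing number of times. In our setting a set of two or more
respondents may never recur.

This paper finds the minimax per-subject error of the multi-layer GoM model when the
answer probabilities are unknown and unstructured. The error is governed by the
effective sample size
\[
n=\rho JL\min(1,N\rho)^{\kappa},\qquad
\kappa=K\ \text{ if }M\ge2,\qquad \kappa=2K\ \text{ if }M=1.
\]
Up to constants, $n$ counts the items that a subject answers together with at least
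$\kappa$ other subjects. Uniform sampling corresponds to $\kappa=1$. We give a
polynomial-time estimator with error $O(\sqrt{\log N/n})$ (Theorem~\ref{upper}), and
we prove that no estimator improves the exponent $\kappa$ (Theorem~\ref{lower}).
Hence the number of classes enters the exponent of the sparsity threshold, and a
third response category halves $\kappa$. To our knowledge, neither bound was known,
for GoM or for other low-rank models.

Several ingredients have precedents. Sets of $K+1$ entries per column underlie
noiseless completability (Pimentel-Alarc\'on et al., 2016). Cao et al.\ (2023) note
that fewer entries can be fitted by a wrong subspace if the mask may depend on the
matrix. The number $2K+1$ appears in the identification condition of Anderson and
Rubin (1956), and instrumental variables in factor analysis go back to Madansky
(1964). Our initialization uses the weak regularity idea of Frieze and Kannan (1999),
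and our iteration takes fresh data at each step, as in Jain et al.\ (2013).

\emph{Notation:} We write $[m]=\{1,\ldots,m\}$, $e_i$ for a coordinate vector and
$\one$ for the vector of ones. For a matrix $H$, $H'$ is the transpose, $H_S$
consists of the rows in the ordered tuple $S$, and $\mathrm{adj}(H)$ is the adjugate.
The norms $\|H\|$, $\|H\|_F$ and $\|H\|_{\ti}$ are the spectral norm, the Frobenius
norm and the largest Euclidean row norm, and $\|H\|_{\av}=\|H\|_F/\sqrt N$. The $k$th
largest eigenvalue is $\lambda_k(\cdot)$, and $\mathsf P_H^\perp$ projects onto the
orthogonal complement of the column space of $H$.

Section~\ref{s2} defines the model. Section~\ref{s3} presents the method and both
bounds. Section~\ref{s4} treats no-responses recorded as zeros, Section~\ref{s5}
concludes, and Section~\ref{s6} contains all proofs.

\section{Multi-layer grade of membership model with no-responses}\label{s2}
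\subsection{The model}
Let $K\ge2$ be known. The membership matrix $\Pi\in[0,1]^{N\times K}$ has rows
$\pi_i'$ that sum to one. Subject $i$ is pure if $\pi_i$ is a coordinate vector.
Layer $l$ has an item parameter matrix $\Theta_l\in[0,M]^{J\times K}$. We call an
item--layer pair $(j,l)$ a \emph{column}, and index the columns by $t\in[P]$, where
$P=JL$. For $t=(j,l)$ put
\[
\theta_t=\Theta_l(j,:)'/M\in[0,1]^K,\qquad p_{it}=\pi_i'\theta_t .
\]

\begin{defin}\label{model}
The multi-layer GoM model with informative no-responses consists of mutually
independent variables
\[
R_{it}\sim\mathrm{Binomial}(M,p_{it}),\qquad Z_{it}\sim\mathrm{Bernoulli}(q_{it}),
\qquad i\in[N],\ t\in[P].
\]
We observe every $Z_{it}$, and we observe $R_{it}$ only if $Z_{it}=1$. In that case
subject $i$ is a respondent of column $t$.
\end{defin}

The choice $q_{it}\equiv1$ gives the model of Qing (2024). Here the $NJL$ answer
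probabilities $q_{it}$ are unknown parameters. They may depend in any way on the
memberships, on the item parameters and on unobserved traits. For example, subjects
may be more likely to answer items with which they tend to agree.

\subsection{Response rate scaling}
We keep the Binomial means of constant order, so sparsity comes from no-responses.
Our only restriction on the answer probabilities concerns their size.

\begin{assum}\label{A1}
For some $\rho\in(0,1]$ and a constant $\Gamma>1$, we have
$\rho\le q_{it}\le\Gamma\rho$ for all $i,t$.
\end{assum}

The response rate $\rho$ may tend to zero at any speed. The mean number of
respondents of a column is of order $d=N\rho$. Define
\begin{equation}\label{ndef}
\kappa=\begin{cases}K,&M\ge2,\\2K,&M=1,\end{cases}\qquad
n=\rho P\min(1,d)^\kappa,\qquad n_1=\rho P\min(1,d).
\end{equation}
Table~\ref{tab} compares the resulting effective sample sizes.

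\begin{table}[h]
\centering
\caption{Effective sample size per subject. The first row is the bound of Cai et al.\
(2021), up to logarithms and an $O(1/N)$ bias. The other rows are
Theorems~\ref{upper} and~\ref{lower}.}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
No-responses&Respondents needed&$N\rho\ge1$&$N\rho\le1$\\
\midrule
Completely at random&$2$&$\rho JL$&$\rho^2NJL$\\
Informative, $M\ge2$&$K+1$&$\rho JL$&$\rho^{K+1}N^KJL$\\
Informative, $M=1$&$2K+1$&$\rho JL$&$\rho^{2K+1}N^{2K}JL$\\
\bottomrule
\end{tabular}
\end{table}

\section{Determinantal method and its theoretical guarantees}\label{s3}
\subsection{Determinantal method}
The zero-filled data have mean $(q_{it}p_{it})$. This matrix need not have low rank,
and its leading singular vectors need not span the columns of $\Pi$. We use instead
a relation that holds whoever responds.

\begin{lem}\label{CB}
Let $X\in\R^{N\times K}$ have rank $K$. For every $y\in\R^N$,
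\[
\sum_S\det[X_S,y_S]^2=(K+1)!\,\det(X'X)\,\|\mathsf P_X^\perp y\|^2,
\]
where $S$ runs over ordered tuples of $K+1$ distinct subjects. In particular, if
$\Pi$ has rank $K$ and the $\theta_t$ span $\R^K$, then all determinants
$\det[X_S,\Pi_S\theta_t]$ vanish if and only if $X=\Pi A$ for an invertible $A$.
\end{lem}

If the means $p_{it}$ of the respondents were observed, we could minimize the sum of
these squared determinants. Selection only multiplies its nonnegative terms by
positive weights, so it does not move the minimizers. The rows of a minimizer $\Pi A$
lie in a simplex whose vertices are the pure subjects. As in Qing (2024), the
successive projection algorithm (SPA) then recovers $\Pi$.

With noisy answers we need two independent estimates of each determinant. If $M\ge2$,
draw two balls without replacement from an urn holding $R_{it}$ ones and $M-R_{it}$
zeros. The results $Y_{it}$ and $Y_{it}^*$ are independent Bernoulli$(p_{it})$
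variables. If $M=1$, set $Y_{it}=R_{it}$. The second estimate must then come from $K$
further respondents.

For each column $t$, order its respondents uniformly at random, cut the list into
consecutive ordered groups of size $\kappa+1$, and discard the remainder. Let
$\mathcal G_t$ be the set of groups. For a group $G$, let $S$ be its first $K+1$
members. If $M=1$, let $B$ be its other $K$ members. For $W\in\R^{N\times K}$ define
\[
\tilde Y_{tG}(W)=\begin{cases}Y^*_{S,t},&M\ge2,\\
\det(W_B)\,W_S\,\mathrm{adj}(W_B)\,Y_{B,t},&M=1.\end{cases}
\]
A \emph{fold} is a random set $I$ that contains each column independently with some
probability $\alpha$. On a fold define, for $X,V,W\in\R^{N\times K}$,
\begin{align}
\hat T(X,V,W)&=\frac1{\alpha nN}\sum_{t\in I}\sum_{G\in\mathcal G_t}
\det[X_S,Y_{S,t}]\,\det[V_S,\tilde Y_{tG}(W)],\label{That}\\
\hat F(X)&=N\,\nabla_V\hat T(X,V,X)\big|_{V=X}.\label{Fhat}
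\end{align}

The criterion is not convex, so the starting point matters. Gram matrices cannot
locate the memberships, but we show that they sort the subjects into a bounded number
of cells with nearly constant memberships. A search over the cell values gives a
starting point, and steps along $-\hat F$ refine it.

\begin{algorithm}[h]
\caption{Grade of Membership analysis via Determinants (GoM-Det)}\label{alg}
\begin{algorithmic}[1]
\Require The data, $K$, $\rho$, the constant $c_0$ of Condition~\ref{C1}, and
$\eta,\gamma,\delta,\epsilon\in(0,1)$.
\Ensure An estimated membership matrix $\hat\Pi$.
\State Put $\sigma=\sqrt{\log N/n}$ and let $s_0$ be the largest integer with
$\sigma\gamma^{-s_0}\le\delta$. Assign each column independently to at most one of
the folds $I_{\rm cell}$, $I_{\rm test}$ and $I_s$ $(0\le s\le s_0)$, with
probabilities $1/4$, $1/4$ and $\alpha_s=(1-\gamma)\gamma^s/2$.
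\State For $t\in I_{\rm cell}$, form groups of size two. Summing over these columns
and their pairs $(i,j)$, set $\hat Q_0=n_1^{-1}\sum(e_ie_j'+e_je_i')$ and
$\hat Q_1=n_1^{-1}\sum Y_{it}Y_{jt}(e_ie_j'+e_je_i')$.
\State Take the eigenvectors of the $\lceil1/\epsilon\rceil$ largest eigenvalues of
each matrix, scaled to length $\sqrt N$. Clip their entries to
$[-1/\epsilon,1/\epsilon]$ and round down to multiples of $\epsilon$. Two subjects
share a cell if all their rounded entries agree.
\State Let $\mathcal X$ contain all $X\in([0,1]\cap\epsilon\mathbb Z)^{N\times K}$
whose rows are constant on cells and which satisfy $\lambda_K(X'X)\ge c_0N/4$. On
$I_{\rm test}$, choose $X\in\mathcal X$ to minimize
$\max_{W\in\mathcal X}\hat T(X,X,W)$.
\State For $s=s_0,s_0-1,\ldots,0$, replace $X$ by $X-\eta\hat F(X)$, with $\hat F$
computed on $I_s$.
\State Apply SPA to the rows of $X$ to get $K$ indices $\hat{\mathcal I}$. Return the
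positive part of $X(X_{\hat{\mathcal I}})^{-1}$, with rows rescaled to sum to one.
\end{algorithmic}
\end{algorithm}

If a step is undefined, the algorithm returns an arbitrary membership matrix. The
size of $\mathcal X$ is bounded in terms of $K$ and $\epsilon$, so the running time
is polynomial in $N$ and $JL$, with a degree that does not depend on $K$. The bound
on $|\mathcal X|$ is very large, and Step~4 is meant as a theoretical device.

\subsection{Consistency results}
We use the same kind of nondegeneracy conditions as Qing (2024).

\begin{assum}\label{A2}
$\lambda_K(\sum_{t\in[P]}\theta_t\theta_t')\ge c_1JL$ for a constant $c_1>0$.
\end{assum}

\begin{con}\label{C1}
Every class has a pure subject, and $\lambda_K(\Pi'\Pi)\ge c_0N$ for a constant
$c_0>0$.
\end{con}

No single layer has to separate the classes, and one pure subject per class is
enough. The per-subject error is
\[
\mathcal L(\hat\Pi,\Pi)=\min_{\mathcal P}\max_{i\in[N]}
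\|e_i'(\hat\Pi-\Pi\mathcal P)\|_1,
\]
where $\mathcal P$ runs over permutation matrices.

\begin{thm}\label{upper}
There are constants $C_0,C$ and tuning parameters $\eta,\gamma,\delta,\epsilon$,
depending only on $(K,M,\Gamma,c_0,c_1)$, with the following property. Suppose that
Assumptions~\ref{A1} and~\ref{A2} and Condition~\ref{C1} hold, that $N\ge C_0$, and
that $n\ge C_0\log N$. Then, with probability at least $1-N^{-3}$, GoM-Det satisfies
\[
\mathcal L(\hat\Pi,\Pi)\le C\sqrt{\frac{\log N}{\rho JL\min(1,N\rho)^\kappa}}.
\]
\end{thm}

No other relation among $N,J,L$ and $\rho$ is required. The bound has no bias term,
so for fixed $N\ge C_0$ it tends to zero as layers are added. When $N\rho$ is small,
the determinants use only the rare columns with more than $\kappa$ respondents. The
next theorem shows that, in the worst case, the other columns cannot help.

\begin{thm}\label{lower}
Fix $K\ge2$, $M\ge1$ and $\Gamma>1$. There are constants $c_*,c,C_0>0$ such that,
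whenever $c_0,c_1\le c_*$, $\min(N,JL)\ge C_0$ and $\rho\in(0,1]$,
\[
\inf_{\hat\Pi}\ \sup\ \PP\left(\mathcal L(\hat\Pi,\Pi)\ge
c\min\left\{1,\sqrt{\frac{\log\{2+N\min(1,N\rho)^{\kappa-1}\}}
{\rho JL\min(1,N\rho)^\kappa}}\right\}\right)\ge\frac14 .
\]
The infimum is over all estimators. The supremum is over all parameters that satisfy
Assumptions~\ref{A1} and~\ref{A2} and Condition~\ref{C1}.
\end{thm}

Uniformly consistent estimation is therefore possible if $n\gg\log N$ and impossible
if $n=O(1)$. The two bounds agree up to a constant whenever
$N\min(1,N\rho)^{\kappa-1}$ is at least a fixed positive power of $N$. In that range,
$n\gg\log N$ is necessary as well as sufficient. Elsewhere the bounds differ by at
most $\sqrt{\log N}$. Theorem~\ref{lower} holds for every $\Gamma>1$, with $c_*$
depending on $\Gamma$.

\begin{rem}
Any independent responses in $[0,M]$ with means $Mp_{it}$ can be rounded at random to
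Bernoulli$(p_{it})$ variables. Theorem~\ref{upper} with $\kappa=2K$ thus holds for
every such response distribution. The Binomial assumption with $M\ge2$ is what
reduces $2K$ to $K$.
\end{rem}

\begin{rem}
For $\rho=1$ no answer is missing, and the parameters in the proof of
Theorem~\ref{lower} meet the hypotheses of Theorem~1 in Qing (2024), with intensity
of constant order. For $N=JL$ that theorem asserts an error of $O(\sqrt{\log N}/N)$,
whereas the minimax error is of order $\sqrt{\log N/N}$. It therefore cannot hold as
stated. Its proof bounds a signed row sum for one fixed sign vector and then applies
the bound to the absolute row sum. We do not use that result.
\end{rem}

\section{No-responses recorded as zeros}\label{s4}
Many data sets use the same code for a no-response and for the lowest category. Then
only the products $Z_{it}R_{it}$ are observed. This costs exactly one response
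category.

\begin{cor}\label{zero}
Suppose that only $Z_{it}R_{it}$ is observed, and add the assumption that all entries
of all $\theta_t$ are at least a constant $c_2\in(0,1/4]$. Constants may now also
depend on $c_2$.
\begin{enumerate}
\item[(a)] If $M\ge2$, the bounds of Theorems~\ref{upper} and~\ref{lower} hold with
$\kappa=K$ for $M\ge3$ and $\kappa=2K$ for $M=2$. The estimator runs in polynomial
time.
\item[(b)] If $M=1$ and $\Gamma\rho\le1$, Theorem~\ref{lower} holds with a positive
constant in place of the rate, however large $N$, $J$ and $L$ are.
\end{enumerate}
\end{cor}

The proof of (b) gives two well-separated membership matrices with the same values of
$q_{it}p_{it}$. For every $M$, these have the same expected debiased sum of Gram
matrices. Adding layers therefore does not remove the selection bias of that
statistic.

\section{Conclusion}\label{s5}
More layers do compensate for informative no-responses, even when almost no item has
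enough respondents for its parameters to be estimated. For $N\rho\le1$, however, the
required number of layers grows as $\rho^{-(K+1)}$ for polytomous items and as
$\rho^{-(2K+1)}$ for binary items, compared with $\rho^{-2}$ under uniform sampling.
A design with $N\rho$ bounded below avoids this loss without any model of who
answers.

Our results are minimax statements for fixed $K$ and $\Gamma$. The least favorable
populations for small $N\rho$ consist mostly of pure subjects, and other populations
may allow faster rates. We have not determined the logarithmic factor for extremely
small $N\rho$. A practical replacement for Step~4, together with a numerical study,
is also left open.

\section{Supplementary Materials}\label{s6}
\subsection{Proof of Lemma~\ref{CB}}
By the Cauchy--Binet formula, the sum equals $(K+1)!\det([X,y]'[X,y])$. Taking the
Schur complement of $X'X$ gives the identity. Hence all the determinants vanish
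exactly when every $\Pi\theta_t$ lies in the column space of $X$. Under the rank
assumptions, this means that $X$ and $\Pi$ have the same column space. \qed

\subsection{Proof of Theorem~\ref{upper}}
Constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on
$(K,M,\Gamma,c_0,c_1)$. They do not depend on $\delta$ or $\epsilon$ until these are
fixed. We choose $\eta$ and $\gamma$ first, then $\delta$, then $\epsilon$, and
finally $C_0$. We begin with the distribution of the groups.

\begin{lem}\label{groups}
(a) For every ordered tuple $G$ of $\kappa+1$ distinct subjects,
\[
\PP(G\in\mathcal G_t)=w_{tG}\,\frac{n}{PN^\kappa},\qquad c\le w_{tG}\le C.
\]
(b) There are numbers $u_{it}\in[c,C]$ such that, when groups of size two are formed
in column $t$, subjects $i\ne j$ are paired with probability
$\frac{n_1}{NP}u_{it}u_{jt}\{1+O(1/N)\}$.
\end{lem}

\begin{proof}
For a fixed integer $r\ge1$ put $h_r(x)=1/\{(x+1)\cdots(x+r)\}$. If $\xi$ is a sum of
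independent Bernoulli variables and $\E\xi\asymp d$, then
\begin{equation}\label{inv}
\E h_r(\xi)\asymp(1+d)^{-r}.
\end{equation}
The lower bound is Jensen's inequality. For the upper bound, combine
$(r-1)!\,h_r(x)=\int_0^1z^x(1-z)^{r-1}dz$ with $\E z^\xi\le e^{-(1-z)\E\xi}$ to get
$\E h_r(\xi)\le\min\{1,(\E\xi)^{-r}\}$.

Let $G$ be an ordered $r$-tuple with $r\ge2$, and let $\xi_G$ count the respondents
outside $G$. When groups of size $r$ are formed, $G$ is one of them with probability
\[
\Big(\prod_{i\in G}q_{it}\Big)\E g_r(\xi_G),\qquad
g_r(x)=\lfloor(x+r)/r\rfloor h_r(x)\asymp h_{r-1}(x).
\]
By \eqref{inv}, this is of order
$\rho^r(1+d)^{1-r}\asymp\rho\min(1,d)^{r-1}N^{1-r}$, which proves (a).

For (b), let $\xi$ count all respondents and put
$\omega_t=2\E g_2(\xi)\asymp(1+d)^{-1}$. We have $g_2(x)=1/(2x+2)$ for even $x$ and
$g_2(x)=1/(2x+4)$ for odd $x$. So $|g_2(x+1)-g_2(x)|\le h_2(x)$. Since
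$\xi-\xi_{(i,j)}=Z_{it}+Z_{jt}$ is independent of $\xi_{(i,j)}$,
\[
|2\E g_2(\xi_{(i,j)})-\omega_t|\le C\rho(1+d)^{-2}\le C\omega_t/N .
\]
Now take $u_{it}=q_{it}(\omega_tNP/n_1)^{1/2}\asymp1$.
\end{proof}

Call a fold $I$ with probability $\alpha$ \emph{regular} if $|I|\le2\alpha P$ and
$\lambda_K(\sum_{t\in I}\theta_t\theta_t')\ge c_1\alpha P/2$. Bernstein's inequality,
applied to $|I|$ and to each entry of this matrix, gives
\begin{equation}\label{reg}
\PP(I\text{ is not regular})\le Ce^{-c\alpha P}.
\end{equation}
Until the end of the proof we condition on the folds and suppose that they are
regular. Different folds then carry independent data. On a given fold write
\[
\langle f\rangle=\frac1{\alpha PN^{\kappa+1}}\sum_{t\in I}\sum_Gw_{tG}f(t,G),
\qquad\langle f\rangle_i=N\langle f\,1\{i\in S\}\rangle .
\]
Both $\langle1\rangle$ and $\langle1\rangle_i$ are at most $C$. Put
$\mu_{tG}(W)=\E\tilde Y_{tG}(W)$, $T=\E\hat T$ and $F=\E\hat F$. Given the groups,
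the two determinants in \eqref{That} are independent, and each is linear in its last
column. Therefore
\begin{equation}\label{Tmean}
T(X,V,W)=\big\langle\det[X_S,\Pi_S\theta_t]\,\det[V_S,\mu_{tG}(W)]\big\rangle .
\end{equation}
If $X^\circ=\Pi A$ with $A$ invertible, then
\begin{equation}\label{beta}
\mu_{tG}(X^\circ)=\beta_G\Pi_S\theta_t,\qquad
\beta_G=1\ \text{ if }M\ge2,\qquad\beta_G=\det(X_B^\circ)^2\ \text{ if }M=1.
\end{equation}

Call an $N\times K$ matrix \emph{well spread} if its rows have norm at most $C$ and
its smallest singular value is at least $c\sqrt N$. For such an $X$, large $N$, and
any set $D$ of at most $K+1$ subjects, the Cauchy--Binet formula gives
\begin{equation}\label{vol}
\sum_{B\cap D=\emptyset}\det(X_B)^2=K!\det(X'X-X_D'X_D)\ge cN^K,
\end{equation}
where $B$ runs over ordered $K$-tuples. Suppose that $X$ and $X^\circ$ are well
spread. Use $w_{tG}\ge c$, then \eqref{vol} if $M=1$, then Lemma~\ref{CB} and
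regularity. This gives
\begin{equation}\label{curv}
\big\langle\beta_G\det[X_S,E_S\theta_t]^2\big\rangle\ge
c\|\mathsf P_X^\perp E\|_{\av}^2\qquad\text{for all }E\in\R^{N\times K}.
\end{equation}

Finally, fix $X$ and $W$ with bounded rows and let $1\le x\le\alpha n$. With
probability at least $1-CNe^{-7x}$,
\begin{equation}\label{conc}
|\hat T(X,X,W)-T(X,X,W)|+\|\hat F(X)-F(X)\|_{\ti}\le C\sqrt{x/(\alpha n)}.
\end{equation}
Indeed, subject $i$ belongs to at most one group of column $t$, and by
Lemma~\ref{groups} it belongs to one with probability at most $Cn/P$. So each entry
of $\alpha n\hat F(X)$ is a sum over $t$ of independent bounded terms with total
variance at most $C\alpha n$. Bernstein's inequality and a union bound apply. The
same argument handles $\hat T$, after its sum is split according to the first member
of $G$.

The next lemma shows that the biased Gram matrices still give a useful partition.

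\begin{lem}\label{cells}
If $\epsilon$ is small and $C_0$ is large, then with probability at least $1-N^{-5}$
the list $\mathcal X$ contains a matrix $X^*$ with
$\|X^*-\Pi\|_{\av}\le C\epsilon^{1/4}$.
\end{lem}

\begin{proof}
For $\nu\in\{0,1\}$ let $U_\nu$ have entries $u_{it}p_{it}^\nu/\sqrt{NP}$, for
$i\in[N]$ and $t\in I_{\rm cell}$. By Lemma~\ref{groups}(b), the matrix
$\E\hat Q_\nu-U_\nu U_\nu'$ has diagonal entries $O(1/N)$ and other entries
$O(1/N^2)$. Its norm is thus $O(1/N)$.

The matrix Bernstein inequality (Tropp, 2012, Theorem~1.4) states that independent,
centered, symmetric $N\times N$ matrices $\Xi_t$ with $\|\Xi_t\|\le2$ and
$\|\sum\E\Xi_t^2\|\le v$ satisfy
$\PP(\|\sum\Xi_t\|\ge y)\le2N\exp\{-y^2/(2v+4y/3)\}$. Each column contributes to
$n_1\hat Q_\nu$ the adjacency matrix of a matching. This matrix has norm at most one,
and its square is diagonal with expected entries at most $Cn_1/P$. So we may take
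$v=Cn_1$. Since $n_1\ge n\ge C_0\log N$, with the stated probability
\[
\|\hat Q_\nu-U_\nu U_\nu'\|\le\epsilon\qquad\text{for }\nu=0,1.
\]

Let $k_0=\lceil1/\epsilon\rceil$. Let $\hat\lambda_s$ and $f_s$ be the eigenvalues
and scaled eigenvectors of $\hat Q_\nu$. As $\mathrm{tr}(U_\nu U_\nu')\le C$, Weyl's
inequality gives $\hat\lambda_{k_0+1}\le C\epsilon$ and
$\sum_{s\le k_0}|\hat\lambda_s|\le C$. Clipping changes $f_s$ by at most
$\epsilon\|f_s\|^2=\epsilon N$ in $\ell_1$ norm, and rounding changes it by at most
$\epsilon N$.

Let $\mathsf A$ be the orthogonal projection that averages over cells. Take
$v\in[0,1]^N$ and $g=v-\mathsf Av$. Then $g$ has entries in $[-1,1]$ and is
orthogonal to every vector that is constant on cells. Hence
$|f_s'g|\le2\epsilon N$ for $s\le k_0$. It follows that
$g'\hat Q_\nu g\le C\epsilon N$, and so $\|U_\nu'g\|^2\le C\epsilon N$. In other
words,
\begin{equation}\label{weak}
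\frac1P\sum_{t\in I_{\rm cell}}\Big(\frac1N\sum_iu_{it}p_{it}^\nu g_i\Big)^2
\le C\epsilon,\qquad\nu=0,1.
\end{equation}

Write $p=\Pi\theta_t$, and take squares and products entrywise. Since
$\mathsf A(p^2)\ge(\mathsf Ap)^2$,
\begin{equation}\label{key}
(p-\mathsf Ap)^2\le2p\,(p-\mathsf Ap)-\{p^2-\mathsf A(p^2)\}.
\end{equation}
The vector $p-\mathsf Ap$ is a combination of the $K$ vectors $g$ that arise from the
columns of $\Pi$. The vector $p^2-\mathsf A(p^2)$ is a combination of the $K^2$
vectors $g$ that arise from products of two columns of $\Pi$. These vectors $g$ do
not depend on $t$, and the coefficients lie in $[0,1]$. Multiply entry $i$ of
\eqref{key} by $u_{it}/(NP)$ and sum over $i$ and $t$. By \eqref{weak} and the
Cauchy--Schwarz inequality, the right side is at most $C\sqrt\epsilon$. By regularity
and $u_{it}\ge c$, the left side is at least $c\|\Pi-\mathsf A\Pi\|_{\av}^2$.

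Round the entries of $\mathsf A\Pi$ down to multiples of $\epsilon$ to get $X^*$.
Then $\|X^*-\Pi\|_{\av}\le C\epsilon^{1/4}$. For small $\epsilon$,
Condition~\ref{C1} gives $X^*\in\mathcal X$.
\end{proof}

For any $X$ write $X=\Pi A(X)+\Delta(X)$, where $A(X)=(\Pi'\Pi)^{-1}\Pi'X$ and
$\Delta(X)=\mathsf P_\Pi^\perp X$.

\begin{lem}\label{start}
There is a constant $b\ge1$ such that, if $\epsilon$ is small and $C_0$ is large, the
following holds with probability at least $1-2N^{-5}$. For the matrix $X$ chosen in
Step~4, the singular values of $A(X)$ lie in $[1/b,b]$, and
\[
\|\Delta(X)\|_{\ti}\le b,\qquad\|\Delta(X)\|_{\av}\le C\epsilon^{1/8}.
\]
\end{lem}

\begin{proof}
The list $\mathcal X$ has bounded size and is independent of the data in
$I_{\rm test}$. By \eqref{conc} with $x=\log N$, all values of $\hat T$ in Step~4 are
within $\epsilon$ of their means, with probability at least $1-N^{-5}$. Assume this
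event and that of Lemma~\ref{cells}.

Each summand in \eqref{Tmean} is a polynomial in the rows indexed by $G$. So on
matrices with entries in $[0,1]$, $T$ is $C$-Lipschitz in each argument for the norm
$\|\cdot\|_{\av}$. Since $T(\Pi,V,W)=0$, we get
$\max_WT(X^*,X^*,W)\le C\epsilon^{1/4}$. By the choice of $X$,
\[
T(X,X,\Pi)\le T(X,X,X^*)+C\epsilon^{1/4}\le C\epsilon^{1/4}.
\]
Now \eqref{beta} and \eqref{curv} give
$\|\mathsf P_X^\perp\Pi\|_{\av}\le C\epsilon^{1/8}$.

Write $\Pi=XH+\mathsf P_X^\perp\Pi$. Because $\|X\|\le\sqrt{KN}$,
Condition~\ref{C1} shows that $H$ is invertible with $\|H^{-1}\|\le C$. Then
$X=\Pi H^{-1}-(\mathsf P_X^\perp\Pi)H^{-1}$, so
$\|\Delta(X)\|_{\av}\le C\epsilon^{1/8}$. Next, $\|A(X)\|\le\sqrt{K/c_0}$, which also
bounds the rows of $\Delta(X)$ by $\sqrt K+\sqrt{K/c_0}$. Finally,
$\|\Pi\|\le\sqrt N$ and $\lambda_K(X'X)\ge c_0N/4$. So the smallest singular value of
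$A(X)$ is at least $\sqrt{c_0}/2-C\epsilon^{1/8}\ge\sqrt{c_0}/4$.
\end{proof}

This starting point is accurate only on average. The next lemma shows that the
iteration corrects every row.

\begin{lem}\label{step}
There are constants $\eta,a\in(0,1/4)$ and $\delta_*,C_1>0$ with the following
property. Suppose that $A=A(X)$ has singular values in $[1/(2b),2b]$, and that
$\Delta=\Delta(X)$ satisfies $\|\Delta\|_{\ti}\le2b$ and
$\|\Delta\|_{\av}\le\delta_*$. If $\|\hat F(X)-F(X)\|_{\ti}\le\tau$, then
$X^+=X-\eta\hat F(X)$ satisfies
\begin{align*}
\|\Delta(X^+)\|_{\av}&\le(1-2a)\|\Delta\|_{\av}+\tau,\\
\|\Delta(X^+)\|_{\ti}&\le(1-2a)\|\Delta\|_{\ti}+C_1(\|\Delta\|_{\av}+\tau),\\
\|A(X^+)-A\|&\le C_1(\|\Delta\|_{\av}+\tau).
\end{align*}
\end{lem}

\begin{proof}
The matrix $X^\circ=\Pi A$ is well spread. Put $\vartheta_t=A^{-1}\theta_t$ and
$\phi(X)=\det[X_S,\Pi_S\theta_t]$. Let $\Delta_i$ and $F_i$ denote rows, written as
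column vectors, and let $\nabla_i$ be the gradient in row $i$. By \eqref{Fhat} and
\eqref{Tmean},
\[
F_i(X)=\langle\phi(X)v_i(X)\rangle_i,\qquad
v_i(X)=\nabla_i\det[V_S,\mu_{tG}(X)]\big|_{V=X},
\]
where the gradient is taken in $V$. The vector $v_i(X)$ consists of cofactors of row
$i$. It therefore depends only on the rows of $X$ in $G\setminus\{i\}$. By
\eqref{beta}, $v_i(X^\circ)=\beta_G\nabla_i\phi(X^\circ)$.

Since $\Pi\theta_t=X\vartheta_t-\Delta\vartheta_t$, we have exactly
$\phi(X)=-\det[X_S,\Delta_S\vartheta_t]$. The part of this that is linear in $\Delta$
is
\[
\ell=-\det[X_S^\circ,\Delta_S\vartheta_t]
=\sum_{j\in S}\Delta_j'\nabla_j\phi(X^\circ),\qquad
\nabla_j\phi(X^\circ)=\pm\det(X^\circ_{S\setminus j})\,\vartheta_t .
\]
Let $r_i=\sum_{j\in G\setminus\{i\}}\|\Delta_j\|$. Expanding along the last column
shows that every term of $\phi(X)-\ell$ contains at least two distinct rows of
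$\Delta$. Hence
\[
|\phi(X)-\ell|\le C(\|\Delta_i\|+r_i)r_i,\qquad
|\ell|\le C(\|\Delta_i\|+r_i),\qquad\|v_i(X)-v_i(X^\circ)\|\le Cr_i .
\]
Also $\langle r_i\rangle_i\le C\|\Delta\|_{\av}$ and
$\langle r_i^2\rangle_i\le C\|\Delta\|_{\av}^2$. Therefore
\begin{equation}\label{lin}
F_i(X)=\langle\beta_G\,\ell\,\nabla_i\phi(X^\circ)\rangle_i
+O\big(\|\Delta_i\|\,\|\Delta\|_{\av}+\|\Delta\|_{\av}^2\big).
\end{equation}

We use \eqref{lin} in two ways. First take its inner product with $\Delta_i$ and
average over $i$. Apply \eqref{curv} to $X^\circ$ and $E=\Delta A^{-1}$, whose
columns are orthogonal to those of $X^\circ$. For small $\delta_*$ this gives
\begin{equation}\label{mono}
\frac1N\sum_i\Delta_i'F_i(X)\ge\langle\beta_G\ell^2\rangle-C\|\Delta\|_{\av}^3
\ge c\|\Delta\|_{\av}^2 .
\end{equation}
Second, separate the term $j=i$ in $\ell$. This gives
\begin{equation}\label{row}
F_i(X)=H_i\Delta_i+O(\|\Delta\|_{\av}),\qquad
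H_i=\big\langle\beta_G\det(X^\circ_{S\setminus i})^2\vartheta_t\vartheta_t'
\big\rangle_i .
\end{equation}
By \eqref{vol}, used twice if $M=1$, and by regularity, the eigenvalues of $H_i$ lie
in $[c,C]$. In particular $\|F(X)\|_{\av}\le C\|\Delta\|_{\av}$.

By \eqref{mono},
$\|\Delta-\eta F(X)\|_{\av}^2\le(1-2c\eta+C\eta^2)\|\Delta\|_{\av}^2$. So we can fix
small $\eta$ and $a$ such that
\[
\|\Delta-\eta F(X)\|_{\av}\le(1-2a)\|\Delta\|_{\av},\qquad
\|I_K-\eta H_i\|\le1-2a\quad\text{for all }i,
\]
where $I_K$ is the identity matrix. The first claim follows because
$\Delta(X^+)=\mathsf P_\Pi^\perp\{\Delta-\eta\hat F(X)\}$. The third follows from
$\|A(X^+)-A\|\le c_0^{-1/2}\|X^+-X\|_{\av}$. The second follows from \eqref{row}, the
third claim, and $\Delta(X^+)=\Delta-\eta\hat F(X)-\Pi\{A(X^+)-A\}$, after enlarging
$C_1$.
\end{proof}

We now finish the proof. Take $\gamma=1-a$, and put $\sigma_s=\sigma\gamma^{-s}$ and
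$x_s=\gamma^{-s}\log N$. For large $C_0$ we have $s_0\ge0$. For $0\le s\le s_0$,
\begin{equation}\label{size}
\alpha_sP\ge\alpha_sn=\frac{ax_s}{2\sigma_s^2}\ge\frac{ax_s}{2\delta^2}.
\end{equation}
The iterate entering step $s$ is independent of the data in $I_s$. Suppose that it
satisfies the hypotheses on $X$ in Lemma~\ref{step} and that $\delta$ is small. Then
\eqref{conc} with $x=x_s$ lets us take $\tau=C_2\sigma_s$ for a constant $C_2$,
except with probability $CNe^{-7x_s}$.

Set $C_3=C_2/a$ and $C_4=C_1(C_2+C_3)/a$. We claim that the iterate entering step $s$
satisfies
\begin{equation}\label{ind}
\|\Delta\|_{\av}\le C_3\sigma_s,\qquad
\|\Delta\|_{\ti}\le C_4\sigma_s+b\gamma^{s_0-s}.
\end{equation}
Whenever Lemma~\ref{step} applies, it carries \eqref{ind} from $s$ to $s-1$, and it
moves $A$ by at most $aC_4\sigma_s$. These moves sum to at most $C_4\delta$. Fix
$\delta$ so small that $C_3\delta\le\delta_*$ and $C_4\delta\le1/(2b)$, and that
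\eqref{size} makes the bound \eqref{reg} for $I_s$ at most $Ce^{-7x_s}$. Then the
hypotheses of Lemma~\ref{step} persist through all steps. Since
$\sigma_{s_0}>\gamma\delta$, Lemma~\ref{start} gives \eqref{ind} for $s=s_0$ once
$\epsilon$ is small. This proves the claim. As $\gamma^{s_0+1}<\sigma/\delta$, the
final iterate has the form
\[
X=\Pi A+\Delta,\qquad\|\Delta\|_{\ti}\le(C_4+b/\delta)\sigma,\qquad
\|A\|,\|A^{-1}\|\le2b .
\]
Including irregular folds, the total failure probability is at most
\[
Ce^{-cP}+2N^{-5}+CN\sum_{s\ge0}N^{-7\gamma^{-s}}\le N^{-3}
\]
for large $C_0$, because $P\ge n\ge C_0\log N$.

It remains to apply Theorem~3 of Gillis and Vavasis (2014), in the following form.
Let the rows of $\Pi$ lie in the simplex and include all its vertices, and let
$\|A\|,\|A^{-1}\|\le2b$. There are $c',C'$ depending only on $K$ and $b$ such that,
if $\|\Delta\|_{\ti}\le c'$, then SPA applied to $X=\Pi A+\Delta$ returns indices
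with $\|X_{\hat{\mathcal I}}-\mathcal P'A\|_{\ti}\le C'\|\Delta\|_{\ti}$ for some
permutation matrix $\mathcal P$. Since $\sigma\le C_0^{-1/2}$, we obtain
$\|X(X_{\hat{\mathcal I}})^{-1}-\Pi\mathcal P\|_{\ti}\le C\sigma$. Taking positive
parts does not increase the $\ell_1$ error of a row, and rescaling at most doubles
it. \qed

\subsection{Proof of Theorem~\ref{lower}}
We perturb one mixed subject. We then choose random item parameters and answer
probabilities that hide the perturbation exactly, unless at least $\kappa$ pure
subjects or another mixed subject answer the same column. Constants here depend only
on $(K,M,\Gamma)$ and on a radius $r_0\in(0,1/8]$. Any fixed $r_0$ proves the
theorem.

\medskip\noindent\emph{Step 1: the hypotheses.}
Let $m=\max\{1,\lfloor N\min(1,d)^{\kappa-1}/2\rfloor\}$. The last $N-m$ subjects are
pure, with class sizes $N_k\ge N/(4K)$. So Condition~\ref{C1} holds for
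$c_0\le1/(4K)$. For a small $\varepsilon>0$ put
\[
u=(K-1,-1,\ldots,-1)',\qquad\pi^0=\one/K,\qquad\pi^1=\pi^0+\varepsilon u .
\]
Note that $u'\one=0$ and that no entry of $u$ vanishes. Under $\mathcal H_0$, the
first $m$ subjects have membership $\pi^0$. Under $\mathcal H_i$, for $i\in[m]$,
subject $i$ has $\pi^1$ instead. The pure subjects fix the class labels, so any two
of these membership matrices are at $\mathcal L$-distance at least $2\varepsilon$.

\medskip\noindent\emph{Step 2: hiding the perturbation in one class.}
Let $\mu$ be the law of $\omega=(\zeta,z)$, where $\zeta$ is uniform on the ball of
radius $r_0$ in $u^\perp$, and $z$ is independent and uniform on $[-1,1]$. For a
small constant $h\in(0,r_0]$ define
\[
\theta(\omega)=\tfrac12\one+\zeta+hz\,u/\|u\|^2 .
\]
Its entries lie within $2r_0$ of $1/2$, and its covariance matrix is nonsingular. For
$k\in[K]$ and $s\in[0,2]$ define a linear map of $u^\perp\times\R$ by
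\[
\Phi_{k,s}(\zeta,z)=\big(\zeta+hsz\,(e_k/u_k-u/\|u\|^2),\ sz\big).
\]
It is chosen so that
\begin{equation}\label{axis}
\theta(\Phi_{k,s}\omega)=\tfrac12\one+\zeta+hsz\,e_k/u_k .
\end{equation}

Let $\mathcal V$ be the space of polynomials in $\omega$ of degree at most $\kappa M$,
with the inner product of $L^2(\mu)$. This space does not depend on $h$. There is a
unique $g_{k,s}\in\mathcal V$ with
\begin{equation}\label{riesz}
\E_\mu[f\,g_{k,s}]=\E_\mu[f\circ\Phi_{k,s}]\qquad\text{for all }f\in\mathcal V.
\end{equation}
Its coefficients are polynomials in the entries of $\Phi_{k,s}$, and the identity map
gives the constant $1$. Hence, with the bounds holding on the support of $\mu$,
\begin{equation}\label{gb}
\E_\mu g_{k,s}=1,\qquad|g_{k,1}-1|\le Ch,\qquad|g_{k,s}-g_{k,1}|\le C|s-1| .
\end{equation}
Here $C$ does not depend on $h$.

Put $s_k=(\pi_k^0/\pi_k^1)^{K/\kappa}=1+O(\varepsilon)$. Let $\bin_y(p)$ be the
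Binomial$(M,p)$ probability of $y$. Let $f(\theta)$ be the likelihood of given
answers from at most $\kappa-1$ pure subjects, of whom at most $\kappa/K-1$ belong to
class $k$. We claim that for every $y$,
\begin{equation}\label{match}
\E_\mu[f(\theta)\,\bin_y(\theta'\pi^1)\,g_{k,s_k}]
=\E_\mu[f(\theta)\,\bin_y(\theta'\pi^0)\,g_{k,1}].
\end{equation}
The product $f(\theta)\bin_y(\theta'\pi)$ belongs to $\mathcal V$. By \eqref{riesz},
we may drop the factor $g_{k,s}$ and substitute \eqref{axis} for $\theta$. The
coordinates of $\theta$ other than the $k$th then depend only on $\zeta$. Since $u$
is orthogonal to $\one$ and $\zeta$, for both $\pi=\pi^0$ and $\pi=\pi^1$ we have
\[
\theta'\pi=(\tfrac12\one+\zeta)'\pi^0+hz\,s\pi_k/u_k .
\]
If $M\ge2$, then $f$ does not involve the $k$th coordinate and
$s_k\pi_k^1=\pi_k^0$. So the two integrands coincide. If $M=1$, then $f$ is affine in
the $k$th coordinate and $\bin_y$ is affine. The integrand is
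$(a_1+a_2sz)(a_3+a_4s\pi_kz)$, where $a_1,\ldots,a_4$ depend only on $\zeta$ and are
the same on both sides. Its mean over $z$ is $a_1a_3+a_2a_4s^2\pi_k/3$, and
$s_k^2\pi_k^1=\pi_k^0$. This proves \eqref{match}.

\medskip\noindent\emph{Step 3: choosing the class through the answer probabilities.}
Assume for now that $d\le1$, so that $\Gamma\rho\le1/2$ for large $N$. The class $k$
in Step~2 depends on who responds, but the parameters must be drawn before anyone
responds. We resolve this with a dual basis.

Let $w_1,\ldots,w_K$ be independent and uniform on $\kappa$ equally spaced points of
$[1,\Gamma]$. Pure subjects of class $k$ will answer with probability $\rho w_k$.
Take a set of pure subjects with class counts $\mathbf r=(r_1,\ldots,r_K)$ and size
$|\mathbf r|<\kappa$. Given $w$, it is exactly the set of pure respondents with
probability $\rho^{|\mathbf r|}\ell_{\mathbf r}(w)$, where
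\[
\ell_{\mathbf r}(w)=\prod_{k=1}^K(1-\rho w_k)^{N_k}
\Big(\frac{w_k}{1-\rho w_k}\Big)^{r_k}.
\]
View the $k$th factor as a $\kappa\times\kappa$ matrix, indexed by the value of $w_k$
and by $r_k\in\{0,\ldots,\kappa-1\}$. It is a diagonal matrix with entries in
$[e^{-2\Gamma},1]$ times a Vandermonde matrix. The nodes lie in $[1,2\Gamma]$ and are
at least $(\Gamma-1)/(\kappa-1)$ apart, so the inverse is bounded. Taking tensor
products, we obtain functions $\psi_{\mathbf r}(w)$ with $|\psi_{\mathbf r}|\le C$
and
\begin{equation}\label{dual}
\E_w[\psi_{\mathbf r}\,\ell_{\tilde{\mathbf r}}]
=1\{\mathbf r=\tilde{\mathbf r}\}\,\E_w\ell_{\mathbf r},\qquad
|\mathbf r|,|\tilde{\mathbf r}|<\kappa .
\end{equation}

For each $\mathbf r$ with $|\mathbf r|<\kappa$, the pigeonhole principle gives a class
$k=k(\mathbf r)$ with $r_k\le\kappa/K-1$. Define
\begin{align*}
D_0(w,\omega)&=1+\sum_{|\mathbf r|<\kappa}\psi_{\mathbf r}(w)
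\{g_{k(\mathbf r),1}(\omega)-1\},\\
D_1(w,\omega)&=1+\sum_{|\mathbf r|<\kappa}\psi_{\mathbf r}(w)
\{g_{k(\mathbf r),s_{k(\mathbf r)}}(\omega)-1\}.
\end{align*}
By \eqref{gb} we can fix $h$ so that $D_0\ge1/2$. Then $D_0$ is a probability density
with respect to the product of the laws of $w$ and $\omega$, and
$|D_1-D_0|\le C\varepsilon$.

Under every hypothesis, draw $(w,\omega)$ from this density, independently for each
column, and set $\theta_t=\theta(\omega)$. Put $\bar w=(1+\Gamma)/2$. A subject with
membership $\pi^0$ answers with probability $\rho\bar w$. The subject with membership
$\pi^1$ answers with probability $\rho\bar wD_1/D_0$. Assumption~\ref{A1} holds when
$\varepsilon$ is below a small constant.

\medskip\noindent\emph{Step 4: the divergence.}
Fix $i\in[m]$ and one column. Let $O$ be the data of all subjects other than $i$. The
joint law of $(w,\omega,O)$ is the same under $\mathcal H_0$ and $\mathcal H_i$. Call
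an outcome $o$ \emph{small} if it has no mixed respondent and fewer than $\kappa$
pure respondents. By a union bound,
\[
\PP(O\text{ is not small})\le(\Gamma d)^\kappa+(m-1)\Gamma\rho\le Cd^\kappa .
\]
Let $o$ be small, with counts $\mathbf r$, answer likelihood $f$ and
$k=k(\mathbf r)$. By \eqref{dual}, under $\mathcal H_i$ the probability that $O=o$
and subject $i$ answers $y$ equals
\[
(1-\rho\bar w)^{m-1}\rho^{|\mathbf r|+1}\bar w\;(\E_w\ell_{\mathbf r})\;
\E_\mu[f(\theta)\,\bin_y(\theta'\pi^1)\,g_{k,s_k}].
\]
Under $\mathcal H_0$ the same formula holds with $\pi^0$ and $g_{k,1}$. By
\eqref{match} the two agree for every $y$. By subtraction, the probabilities of
$O=o$ with no answer from $i$ also agree. So, given a small outcome, the observation
of subject $i$ has the same law under both hypotheses.

For the other outcomes, condition further on $(w,\omega)$. Under $\mathcal H_0$, each
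answer of subject $i$ has probability at least $c\rho$, and no answer has probability
at least $1/2$. Each of these probabilities changes by at most $C\rho\varepsilon$
under $\mathcal H_i$. The conditional Kullback--Leibler divergence is at most the
$\chi^2$ divergence, which is at most $C\rho\varepsilon^2$. By convexity, the same
bound holds given $O$ alone. Let $\PP_i$ be the law of all the data under
$\mathcal H_i$. The chain rule and the independence of the columns give
\begin{equation}\label{KL}
\mathrm{KL}(\PP_i,\PP_0)\le CP\,d^\kappa\rho\,\varepsilon^2=Cn\varepsilon^2 .
\end{equation}
If $d>1$, take $q_{it}\equiv\rho$, $h=r_0$ and $\omega\sim\mu$. Only the Binomial
mean of subject $i$ changes, so
$\mathrm{KL}(\PP_i,\PP_0)\le CP\rho\varepsilon^2=Cn\varepsilon^2$ in this case too.

\medskip\noindent\emph{Step 5: testing.}
We use the following consequence of Theorems~2.2 and~2.5 of Tsybakov (2009), which
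cover $m=1$ and $m\ge2$ respectively. If
$\mathrm{KL}(\PP_i,\PP_0)\le\log(m+1)/100$ for all $i\in[m]$, then every test among
$\PP_0,\ldots,\PP_m$ errs with probability at least $1/3$ under one of them. Take
$\varepsilon=c\min\{1,\sqrt{\log(m+1)/n}\}$ with $c$ small. An estimate with
$\mathcal L(\hat\Pi,\Pi)<\varepsilon$ identifies the hypothesis. So under some
hypothesis $\PP(\mathcal L\ge\varepsilon)\ge1/3$, averaged over the random
parameters.

The $\theta_t$ are independent and bounded. Since $D_0\ge1/2$, we have
$\lambda_K(\E\theta_t\theta_t')\ge2c_*$ for a constant $c_*\in(0,1/(4K)]$. By
Hoeffding's inequality, Assumption~\ref{A2} with $c_1\le c_*$ fails with probability
at most $1/12$ when $P\ge C_0$. Hence some admissible parameter has
$\PP(\mathcal L\ge\varepsilon)\ge1/4$. Finally,
$\log(m+1)\asymp\log\{2+N\min(1,d)^{\kappa-1}\}$. \qed

\subsection{Proof of Corollary~\ref{zero}}
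(a) Keep each entry independently with probability $Z_{it}R_{it}/M$. Record
$R_{it}-1$ for a kept entry, and mark every other entry as a no-response. Dropping
subscripts, the value $y\in\{0,\ldots,M-1\}$ is recorded with probability
\[
q\binom M{y+1}p^{y+1}(1-p)^{M-1-y}\,\frac{y+1}M
=qp\binom{M-1}yp^y(1-p)^{M-1-y}.
\]
This is Definition~\ref{model} with $M-1$ in place of $M$, and with answer
probabilities $q_{it}p_{it}\in[c_2\rho,\Gamma\rho]$. Theorem~\ref{upper} gives the
upper bound.

The zero-coded data are a function of the data in Definition~\ref{model}, and the
$\theta_t$ in the proof of Theorem~\ref{lower} have entries at least $1/4$. That
proof thus gives the lower bound when $M\ge3$, and when $M=2$ and $d>1$.

Let $M=2$ and $d\le1$. Use the construction for binary responses with floor
$\Gamma^{1/3}\rho$ and ratio $\Gamma^{1/3}$, and call its answer probabilities
$\tilde q$. Choose $r_0$ so small that $2p\in[\Gamma^{-1/3},\Gamma^{1/3}]$. Recode a
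no-response as $0$ and the answer $0$ as $1$. Recode the answer $1$ as $2$ or $0$
with equal probabilities. With $q=\tilde q/(2p)\in[\rho,\Gamma\rho]$, the values $1$
and $2$ have probabilities $2qp(1-p)$ and $qp^2$. This is the zero-coded model with
$M=2$. So the binary lower bound, with $\kappa=2K$, transfers to it.

(b) Fix item parameters with entries in $[1/4,3/4]$ that satisfy
Assumption~\ref{A2}. Take the membership matrices of $\mathcal H_0$ and
$\mathcal H_1$ above. Under $\mathcal H_0$ let $q_{it}\equiv\sqrt\Gamma\rho$. Under
$\mathcal H_1$ change $q_{1t}$ to $\sqrt\Gamma\rho\,\theta_t'\pi^0/\theta_t'\pi^1$.
For a small constant $\varepsilon$, Assumption~\ref{A1} holds. The products
$q_{it}p_{it}$ are the same under both hypotheses, and for $M=1$ they determine the
law of the data. So every estimator has error at least $\varepsilon$ with probability
at least $1/2$ under one of the two. \qed

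\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.7pc}\setlength{\itemindent}{-1.7pc}
\setlength{\itemsep}{0pt}}
\item Anderson, T. W. and H. Rubin (1956). Statistical inference in factor analysis.
\emph{Proceedings of the Third Berkeley Symposium} 5, 111--150.
\item Bhattacharya, S. and S. Chatterjee (2022). Matrix completion with data-dependent
missingness probabilities. \emph{IEEE Transactions on Information Theory} 68.
arXiv:2106.02290.
\item Cai, C., G. Li, Y. Chi, H. V. Poor, and Y. Chen (2021). Subspace estimation from
unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees.
\emph{Annals of Statistics} 49, 944--967.
\item Cao, S., P. Liang, and G. Valiant (2023). One-sided matrix completion from two
observations per row. \emph{ICML}. arXiv:2306.04049.
\item Chen, L. and Y. Gu (2024). A spectral method for identifiable grade of
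membership analysis with binary responses. \emph{Psychometrika} 89.
\item Chen, X., X. Niu, G. Xu, and J. Zhu (2026). Noisy matrix completion under
informative missingness. arXiv:2610.04859.
\item Cheng, Y. and R. Ge (2018). Non-convex matrix completion against a semi-random
adversary. \emph{COLT}.
\item Erosheva, E. A., S. E. Fienberg, and C. Joutard (2007). Describing disability
through individual-level mixture models for multivariate binary data. \emph{Annals of
Applied Statistics} 1.
\item Frieze, A. and R. Kannan (1999). Quick approximation to matrices and
applications. \emph{Combinatorica} 19, 175--220.
\item Gillis, N. and S. A. Vavasis (2014). Fast and robust recursive algorithms for
separable nonnegative matrix factorization. \emph{IEEE Transactions on Pattern
Analysis and Machine Intelligence} 36, 698--714.
\item Huang, C. and Y. Gu (2026). From good starts to optimal inference: Generalized
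latent factor models with missing data. arXiv:2609.11740.
\item Jain, P., P. Netrapalli, and S. Sanghavi (2013). Low-rank matrix completion
using alternating minimization. \emph{STOC}.
\item Jedra, Y., S. Mann, C. Park, and D. Shah (2023). Exploiting observation bias to
improve matrix completion. arXiv:2306.04775.
\item Kelner, J., J. Li, A. Liu, A. Sidford, and K. Tian (2024). Semi-random matrix
completion via flow-based adaptive reweighting. \emph{NeurIPS}.
\item Lei, J. and K. Z. Lin (2023). Bias-adjusted spectral clustering in multi-layer
stochastic block models. \emph{Journal of the American Statistical Association} 118,
2433--2445.
\item Lei, L. and B. Ross (2023). Estimating counterfactual matrix means with short
panel data. arXiv:2312.07520, revised December 2026.
\item Ma, W. and G. H. Chen (2019). Missing not at random in matrix completion: The
effectiveness of estimating missingness probabilities under a low nuclear norm
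assumption. arXiv:1910.12774.
\item Madansky, A. (1964). Instrumental variables in factor analysis.
\emph{Psychometrika} 29, 105--113.
\item Pimentel-Alarc\'on, D. L., N. Boston, and R. D. Nowak (2016). A characterization
of deterministic sampling patterns for low-rank matrix completion. \emph{IEEE Journal
of Selected Topics in Signal Processing} 10, 623--636.
\item Qing, H. (2024). Grade of membership analysis for multi-layer ordinal
categorical data. arXiv:2408.09418.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics} 12, 389--434.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}.
Springer.
\item Woodbury, M. A., J. Clive, and A. Garson Jr (1978). Mathematical typology: A
grade of membership technique for obtaining disease definition. \emph{Computers and
Biomedical Research} 11, 277--298.
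\item Zhang, H. R., Z. Zhang, H. L. Nguyen, and G. Lan (2026). One-sided matrix
completion from ultra-sparse samples. arXiv:2601.12213.
\end{list}
\endgroup
\end{document}
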